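\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\title{A Short Convergence Proof for\\ Anticipatory Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\br}{\texttt{BR}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}

\begin{document}

\maketitle

\begin{abstract}
Anticipatory fictitious play is a variant of fictitious play in which each player looks one move ahead. Cloud, Wang and Kerr proved that it converges at rate $O(t^{-1/(m+n-2)})$ in every $m \times n$ zero-sum game, by adapting Robinson's induction over submatrices. This paper gives a direct proof of about one page. The induction is replaced by the pigeonhole principle, applied to the at most $m+n-2$ strategies that are not currently best responses. The proof allows arbitrary tiebreaking, gives an explicit constant, and proves Robinson's theorem for ordinary fictitious play at the same time. It also yields better exponents for symmetric play and for games of low rank.
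\end{abstract}

\section{Introduction}

In a two-player zero-sum matrix game, one player picks a row, the other picks a column, and the selected entry is paid by the second player to the first. Fictitious play (FP) \citep{brown1951iterative} solves such a game by repetition: at every step, both players best respond to the opponent's record so far. In anticipatory fictitious play (AFP), due to \citet{cloud2022anticipatory}, a player first extends that record by the move FP would recommend to the opponent, and responds to the extended record.

The general guarantee for AFP is Proposition 1 of \citet{cloud2022anticipatory}: in every game, the average strategies approach equilibrium at the rate known for FP. Its proof follows the four lemmas of \citet{robinson1951iterative}. Time is cut into blocks of equal length, and the blocks are split into two cases according to whether every strategy is eligible to be played. On a block where some strategy is not, the process is shifted, projected and shown to be a valid process for a smaller matrix, to which an inductive hypothesis applies. The rate is then extracted by solving a recursion for the block lengths.

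We give a proof that works with the original matrix throughout and produces the rate directly. It rests on one inequality: if every strategy played during a window of time is nearly a best response at the end of that window, then the accumulated duality gap barely grows over the window. Strategies that were not played do not enter the hypothesis, so they never have to be deleted from the game. The pigeonhole principle supplies a suitable window ending at any given time, and adding up over windows finishes the proof. No subgames, restarted processes, eligibility or recursion are needed.

\subsection{Related work}

The closest work is that of \citet{robinson1951iterative}, whose argument was made quantitative by \citet{shapiro1958note}. We keep her accumulated payoff vectors and her observation that a recent best response is still nearly a best response. We also use the bilinear identity that she applies to the whole history of play, but we apply it to a window. From \citet{cloud2022anticipatory} we take the observation that anticipation perturbs the accumulated payoffs by a bounded amount. Finding an empty scale by pigeonholing is a standard device in analysis and combinatorics. Our contribution is to use it, together with the window inequality, in place of Robinson's induction. We are not aware of an earlier proof of the general rate, for either algorithm, that avoids this induction.

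\citet{harris1998rate} and \citet{hofbauer2006best} proved convergence of FP by another route, passing through continuous time, where the duality gap is a Lyapunov function. \citet{leslie2006generalised} used continuous-time methods to handle approximate best responses. The window inequality can be viewed as a discrete counterpart of the Lyapunov calculation. However, those arguments return to discrete time by a limiting procedure and do not give a rate for the discrete algorithm.

\citet{daskalakis2014counter} showed that the exponent for FP must depend on the size of the game: with adversarial tiebreaking, the gap on the $n \times n$ identity matrix can be of order $t^{-1/n}$. \citet{wang2025tie} obtained order $t^{-1/3}$ with no ties after the first step, and \citet{abernethy2026slow} extended this to $t^{-1/k}$ for every integer $k \geq 2$. Upper bounds of order $t^{-1/2}$ are known for positive diagonal matrices with lexicographic tiebreaking \citep{abernethy2021fast} and for symmetric play in generalized Rock Paper Scissors \citep{lazarsfeld2025fast}.

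\section{Preliminaries}

A game is a matrix $A \in \R^{m \times n}$. Player 1 chooses a probability vector $x \in \Delta^m$ and wants $x^\T A y$ to be large; player 2 chooses $y \in \Delta^n$ and wants it to be small. We exclude the trivial case $m=n=1$ and write
\begin{align*}
    d = m+n-2 \quad \text{and} \quad w = \max_{i,j} A_{i,j} - \min_{i,j} A_{i,j}.
\end{align*}
The maximum or minimum of a vector is taken over its entries.

By the minimax theorem \citep{neumann1928theorie}, $\max_x \min_y x^\T A y$ and $\min_y \max_x x^\T A y$ are equal to a common number $v^*$, the {\em value} of the game. Hence
\begin{align}
    \min x^\T A \leq v^* \leq \max Ay \quad \text{for all } x \in \Delta^m,\ y \in \Delta^n. \label{eqn:value}
\end{align}
The {\em duality gap} of $(x,y)$ is $\max Ay - \min x^\T A$. It is zero exactly when $(x,y)$ is a {\em Nash equilibrium}.

\subsection{Fictitious play}

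We identify rows and columns with standard basis vectors, so the sets of pure best responses are
\begin{align*}
    \br^1_A(y) = \{e_i : i \in \arg\max Ay\} \quad \text{and} \quad \br^2_A(x) = \{e_j : j \in \arg\min x^\T A\}.
\end{align*}
Given plays $(x_1,y_1), (x_2,y_2), \dots$, put $\xbar_t = \frac1t \sum_{k=1}^t x_k$ and $\ybar_t = \frac1t \sum_{k=1}^t y_k$. An {\em FP process} starts from any row $x_1$ and column $y_1$ and satisfies
\begin{align*}
    x_{t+1} \in \br^1_A(\ybar_t) \quad \text{and} \quad y_{t+1} \in \br^2_A(\xbar_t) \quad \text{for } t \geq 1.
\end{align*}

\begin{thm} \label{thm:fp} \citep{robinson1951iterative, shapiro1958note}
In every FP process for $A \in \R^{m \times n}$, both $\min \xbar_t^\T A$ and $\max A \ybar_t$ tend to $v^*$, and their difference is $O(t^{-1/(m+n-2)})$.
\end{thm}

We do not use this theorem; it is proved again below.

\section{Anticipatory Fictitious Play}

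An {\em AFP process} starts from any row $x_1$ and column $y_1$ and satisfies, for $t \geq 1$,
\begin{align}
    x'_{t+1} &\in \br^1_A(\ybar_t); & y'_{t+1} &\in \br^2_A(\xbar_t); \nonumber \\
    \xbar'_{t+1} &= \tfrac{t}{t+1} \xbar_t + \tfrac{1}{t+1} x'_{t+1}; & \ybar'_{t+1} &= \tfrac{t}{t+1} \ybar_t + \tfrac{1}{t+1} y'_{t+1}; \nonumber \\
    x_{t+1} &\in \br^1_A(\ybar'_{t+1}); & y_{t+1} &\in \br^2_A(\xbar'_{t+1}). \label{eqn:afp}
\end{align}
The primed strategies are forecasts. Only $x_t$ and $y_t$ count as {\em played} at step $t$. All ties may be broken arbitrarily.

The following is Proposition 1 of \citet{cloud2022anticipatory} together with Theorem \ref{thm:fp}, stated with an explicit constant that we have not tried to optimize.

\begin{prop} \label{prop:main}
Every FP or AFP process for $A \in \R^{m \times n}$ satisfies
\begin{align*}
    \max A \ybar_t - \min \xbar_t^\T A \leq 16 \, w \, t^{-1/(m+n-2)} \quad \text{for all } t \geq 1.
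\end{align*}
In particular, $\min \xbar_t^\T A$ and $\max A \ybar_t$ tend to $v^*$, and $(\xbar_t, \ybar_t)$ converges to the set of Nash equilibria.
\end{prop}

\begin{proof}(Idea)
Let $G(t)$ be $t$ times the duality gap. Say that the {\em lag} of a strategy is the amount by which its accumulated payoff trails that of a best response. Strategies played in the last $L$ steps have lag at most $2wL$. At most $d$ lags are positive, so for any integer $K \geq 1$, one of the $d+1$ choices $L = 1, K, \dots, K^d$ leaves the interval $(2wL/K, \, 2wL]$ free of lags. For that $L$, the bound $2wL$ improves to $2wL/K$, and it follows that $G$ grew by at most $4wL/K$ during those $L$ steps. Walking back to time zero gives $G(t) \leq 4w(t+K^d)/K$, and we take $K = \lfloor t^{1/d} \rfloor$. Appendix \ref{appendix:main} contains the full proof.
\end{proof}

\begin{remark*}
Convergence to equilibrium is meant here, as in Theorem \ref{thm:fp} and in \citet{cloud2022anticipatory}, in the sense that the duality gap vanishes. When there are many equilibria, the averages of FP need not settle on one of them \citep{moon2026point}.
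\end{remark*}

\section{Application to normal form games}

The size of the game enters the proof only as a bound on the number of scales that the lags can occupy. When the structure of the game forces lags to coincide or to cluster, the exponent improves.

\begin{prop} \label{prop:structured}
Consider an FP or AFP process for $A$.
\begin{enumerate}
    \item[(i)] If $A = -A^\T \in \R^{n \times n}$ and $x_t = y_t$ for all $t$, then the duality gap of $(\xbar_t,\ybar_t)$ is at most $16 \, w \, t^{-1/(n-1)}$.
    \item[(ii)] If $A$ has rank $r \geq 1$, then the duality gap of $(\xbar_t,\ybar_t)$ is $O(t^{-1/(2r)})$, with a constant depending only on $A$.
\end{enumerate}
\end{prop}

\begin{proof}(Sketch)
In (i), row $j$ and column $j$ always have the same lag. In (ii), linear dependence confines each player's positive lags to $r$ clusters, within which ratios are bounded. Appendix \ref{appendix:structured} contains the full proof.
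\end{proof}

For Rock Paper Scissors, part (i) recovers the known $O(t^{-1/2})$ bound for symmetric FP. Since $r \leq \min(m,n)$, part (ii) gives an exponent controlled by the player with fewer strategies. These bounds do not distinguish AFP from FP. The $O(t^{-1})$ rates that \citet{cloud2022anticipatory} obtain for AFP on particular cyclic and transitive games are separate results, which we do not revisit.

\section{Conclusion}

The convergence of FP and AFP, with the Robinson--Shapiro rate, follows from a bilinear identity and the pigeonhole principle. The proof gives the number $m+n-2$ a direct meaning: it is the largest possible number of strategies that are not best responses. It does not determine the best exponent, which for FP on $n \times n$ games with arbitrary tiebreaking lies between $1/(2n-2)$ and $1/n$.

\clearpage
\appendix

\noindent{\huge\bfseries Appendix\par}

\section[Proof of convergence]{Proof of Proposition \ref{prop:main}} \label{appendix:main}

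For integers $t \geq 0$, let
\begin{align*}
    V(t) = \sum_{k=1}^t A y_k, \qquad U(t) = \sum_{k=1}^t A^\T x_k, \qquad G(t) = \max V(t) - \min U(t).
\end{align*}
Then $G(0) = 0$, and for $t \geq 1$ the duality gap of $(\xbar_t, \ybar_t)$ is $G(t)/t$.

\begin{defn}
At time $t$, the {\em lag} of row $i$ is $\max V(t) - V_i(t)$, and the {\em lag} of column $j$ is $U_j(t) - \min U(t)$. For integers $0 \leq s < t$, the {\em window} $(s,t]$ consists of steps $s+1, \dots, t$.
\end{defn}

\begin{lemma} \label{lemma:recent}
In an FP or AFP process, every row and column played in $(s,t]$ has lag at most $2w(t-s)$ at time $t$.
\end{lemma}

\begin{proof}
Adding a column of $A$ to a vector changes the difference between any two of its entries by at most $w$. The row played at step $k \geq 2$ maximizes $V(k-1)$ in FP, and by \eqref{eqn:afp} it maximizes $k A \ybar'_k = V(k-1) + A y'_k$ in AFP. Either way, its lag at time $k-1$ is at most $w$. This also holds for $k=1$, since $V(0)=0$. Each step adds a column of $A$ to $V$, so for $s < k \leq t$ the lag of this row at time $t$ is at most $w + w(t-k+1) \leq 2w(t-s)$. The same argument applies to columns, with $-U$ and $-A^\T$ in place of $V$ and $A$.
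\end{proof}

\begin{lemma} \label{lemma:window}
If every row and column played in $(s,t]$ has lag at most $\lambda$ at time $t$, then $G(t) \leq G(s) + 2\lambda$.
\end{lemma}

\begin{proof}
Let $p \in \Delta^m$ and $q \in \Delta^n$ be the averages of $x_k$ and $y_k$ over the window. Then
\begin{align*}
    p^\T [V(t) - V(s)] = (t-s) \, p^\T A q = q^\T [U(t) - U(s)].
\end{align*}
By hypothesis, $p^\T V(t) \geq \max V(t) - \lambda$ and $q^\T U(t) \leq \min U(t) + \lambda$. Therefore
\[
    G(t) - 2\lambda \leq p^\T V(t) - q^\T U(t) = p^\T V(s) - q^\T U(s) \leq G(s). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix an integer $T \geq 1$ and put $K = \lfloor T^{1/d} \rfloor$, so that $K^d \leq T$ and $K \geq T^{1/d}/2$.

Consider any time $t \geq 1$. Some row and some column have lag zero, so at most $d$ lags are positive. The $d+1$ intervals
\begin{align}
    (2wL/K, \; 2wL], \qquad L = K^0, K^1, \dots, K^d, \label{eqn:intervals}
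\end{align}
are disjoint (possibly empty) sets of positive numbers, so one of them contains no lag at time $t$. Take the corresponding $L$ and let $s = \max(t-L, 0)$. By Lemma \ref{lemma:recent}, every row and column played in $(s,t]$ has lag at most $2wL$ at time $t$. By the choice of $L$, that lag is in fact at most $2wL/K$. Lemma \ref{lemma:window} now gives
\begin{align}
    G(t) \leq G(s) + 4wL/K. \label{eqn:step}
\end{align}

Apply \eqref{eqn:step} at $t = T$, then at the resulting $s$, and so on until time $0$ is reached. All the values of $L$ used, except the last, are lengths of disjoint windows in $(0,T]$. The last is at most $K^d \leq T$. So they sum to at most $2T$, and
\begin{align*}
    \max A \ybar_T - \min \xbar_T^\T A = \frac{G(T)}{T} \leq \frac{8w}{K} \leq 16 \, w \, T^{-1/d}.
\end{align*}
By \eqref{eqn:value}, both terms on the left tend to $v^*$. Every limit point of $(\xbar_T, \ybar_T)$ has duality gap zero, so by compactness the distance to the set of Nash equilibria tends to zero.
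\end{proof}

\begin{remark*}
The update rule was used only to ensure that each strategy has lag at most $w$ just before it is played, and $w$ may be replaced throughout by any larger number. With $2 \max_{i,j} |A_{i,j}|$ in place of $w$, the bound on $G$ therefore also holds for the perturbed fictitious play systems of \citet{cloud2022anticipatory}. Their nonzero initial vectors make no difference, because they satisfy $G(0)=0$ and the identity in Lemma \ref{lemma:window} involves only increments.
\end{remark*}

\section[Proofs for symmetric and low-rank games]{Proof of Proposition \ref{prop:structured}} \label{appendix:structured}

\subsection{Symmetric play}

If $A = -A^\T$ and $x_t = y_t$ for all $t$, then $U(t) = -V(t)$, so column $j$ has the same lag as row $j$. At any time the lags thus take at most $n-1$ distinct positive values. The proof of Proposition \ref{prop:main} applies with $n-1$ in place of $d$. \qed

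\subsection{Low rank}

\begin{lemma} \label{lemma:clusters}
Let $F \subset \R^N$ be a finite set whose span has dimension at most $r$. There is an integer $\kappa \geq 1$ such that, for every $z \in \R^N$, the nonzero numbers among $|f^\T z|$, $f \in F$, are covered by at most $r$ intervals of the form $[b, \kappa b]$ with $b > 0$.
\end{lemma}

\begin{proof}
There are finitely many ways to write an element of $F$ as a linear combination of a linearly independent subset of $F$. Choose $\kappa$ to bound the sum of the absolute values of the coefficients in all of them.

Given $z$, list $F$ in nondecreasing order of $|f^\T z|$, and mark each vector that is not in the span of its predecessors. The marked vectors are independent, so there are at most $r$ of them. Any $f$ with $f^\T z \neq 0$ is a combination of the marked vectors listed no later than $f$. If $g$ is the last of these, then $|g^\T z| \leq |f^\T z| \leq \kappa |g^\T z|$.
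\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structured}(ii)]
Every row lag at time $t \geq 1$ has the form $|f^\T z|$, where $f$ is a difference of two rows of $A$ and $z = t \ybar_t$. Column lags have the same form, with differences of columns and $z = t \xbar_t$. Two applications of Lemma \ref{lemma:clusters} give an integer $\kappa$, depending only on $A$, such that the positive lags at any time are covered by at most $2r$ intervals $[b, \kappa b]$.

Fix $T \geq 1$, put $K = \lfloor T^{1/(2r)} \rfloor$, and use the $2r+1$ lengths $L = (\kappa K)^h$, $h = 0, \dots, 2r$, in \eqref{eqn:intervals}. A point of any one of the resulting intervals is more than $\kappa$ times any point of an earlier one. So each $[b, \kappa b]$ meets at most one of them, and at each time one of them contains no lag. Thus \eqref{eqn:step} holds as before. In the walk from $T$ back to $0$, the values of $L$ now sum to at most $T + (\kappa K)^{2r} \leq (1 + \kappa^{2r}) T$, which gives
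\[
    \frac{G(T)}{T} \leq \frac{4w(1+\kappa^{2r})}{K} \leq 8w(1+\kappa^{2r}) \, T^{-1/(2r)}. \qedhere
\]
\end{proof}

\end{document}
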